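# Minimum Excess Risk under Log-Concave Priors: Two Bits per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

For a regular model with $d$ parameters, the minimum excess risk (MER) of Bayesian learning under the log loss is asymptotically of order $d/n$. We ask whether a bound of this order holds at every data size, with no condition on the features. For classification under a log-concave prior, it does. In logistic regression and for noiseless halfspaces, the MER is at most $2d/(n+1)$ bits, for every such prior and every feature distribution. This follows from a fixed-design inequality in which the constant 2 is optimal. The bound holds with another constant for all log-concave links, and with a factor $\log^2K$ for softmax models with $K$ labels. Under a Gaussian prior, $d$ can be replaced by the normalized parameter variance that the data explain. For logistic regression with bounded features this quantity also gives a lower bound, which determines the order of the MER in Gaussian process classification with any bounded kernel. Without log-concavity the bound fails, already for $d=2$.

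## 1 Introduction

Xu and Raginsky [1] defined the MER as the difference between the Bayes risk of predicting $Y$ from an observation $X$ and data $Z^n$, and the Bayes risk when the model parameters $W$ are known. For the log loss it equals $I(W;Y|X,Z^n)$. They obtained three kinds of bounds on this quantity:

- The bound $I(W;Y^n|X^n)/n$ holds for all $n$, but typically loses a factor $\log n$.
- The rate $O(d/n)$ holds asymptotically, under regularity conditions or when certain limits exist.
- The MER is bounded in terms of $R_2(W|Z^n)$, the minimum mean square error of estimating $W$. In logistic regression, their bound linear in this error has a prefactor exponential in the norms of the features and parameters [1, Corollary 6], and the error itself remains to be bounded.

These results leave open whether $d/n$ is only an eventual rate. The features may be heavy-tailed, nearly collinear, or concentrated at many scales, and the labels may be nearly deterministic. Can any of this raise the MER far above $d/n$ at some data size? We show that it cannot if the prior is log-concave, as Gaussian priors, Laplace priors and uniform priors on convex bodies are.

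### 1.1 Overview of the presentation

Section 2 states the main theorem. It also assigns to each label a number of *degrees of freedom*, and shows that these sum to at most $d$. Section 3 bounds the information in a label by a multiple of its degrees of freedom, which proves the theorem.

Section 4 treats Gaussian priors, for which the sum equals $d-R_2(W|Z^n)/\sigma_W^2$. An upper bound on the MER then follows from a *lower* bound on the estimation error. Section 5 covers multiple model families and Gaussian processes, and Section 6 discusses tightness.

### 1.2 Relation to existing works

#### 1.2.1 Asymptotic learning curves

The limits $d/(2n)$ for regular noisy models and $d/n$ for regular noiseless classifiers are classical [2, 3]. Exact high-dimensional limits are known for features with independent entries [4]. These results are not uniform over feature distributions.

#### 1.2.2 Nonasymptotic bounds

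For realizable classes of VC dimension $d$, Haussler, Kearns and Schapire [5] bounded the zero-one Bayes risk by $O(d/n)$. Haussler [6] showed that the conditional *variances* of the labels, each given all the others, sum to at most $d$. Our noiseless result is the analogue for conditional *entropies*, whose sum is the erasure entropy of [7]. That analogue is false for general priors.

For logistic regression, bounds on accumulated loss [8–11] carry a logarithmic factor. The Shtarkov-sum bound of [12] gives the norm-free estimate $\mathrm{MER}_{\log}\le (d/n)\log(en/d)$ for $n\ge d$. Mourtada and Gaïffas [13] remove the logarithm at a cost in the norms: their rate is $(d+B^2R^2)/n$ for parameters of norm $B$ and features of norm $R$. For log-concave priors, Aras et al. [14] bound the accumulated information in terms of Fisher information. To our knowledge, no earlier MER bound for arbitrary features is free of both logarithms and norms.

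#### 1.2.3 Sources of the tools

Our degrees of freedom are a version, for discrete labels, of the sensitivity used by Stein and Efron [15]. For a uniform prior and noiseless labels, Lemma 1 corresponds to the classical decomposition of a polytope into cones over its facets. Lemma 2 uses Bobkov's description of log-concave laws [16] and the refined Pinsker inequality of [17]. Lemma A.2 follows the method of Bobkov and Ledoux [18].

### 1.3 A note on notation

Logarithms are natural. We write $h_2$ for the binary entropy, $\mathrm{kl}(p\|q)$ for the binary KL divergence, and $\sigma(t)=1/(1+e^{-t})$. For $g\ge0$, let $\mathrm{Ent}(g)=\mathbf E[g\log g]-\mathbf Eg\log\mathbf Eg$. The vector $Y_{-i}$ consists of all labels except $Y_i$. The letters $c,C$ denote positive universal constants that may change from line to line. The standard facts (F1)–(F5) are stated in Appendix A.

## 2 Model and definitions

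### 2.1 Classification under a log-concave prior

Let $W\in\mathbb R^d$ have a log-concave prior, possibly supported on an affine subspace. The pairs $Z_i=(X_i,Y_i)$ and $(X,Y)$ are conditionally i.i.d. given $W$, and the observations are independent of $W$. The label depends on
$$T=\phi(X)^\top W+b(X),$$
where $\phi$ and $b$ are arbitrary measurable functions. We consider four predictive models, each with a constant $\kappa$.

| Model | Law of the label | $\kappa$ |
|---|---|---|
| Logistic | $\mathbb P[Y=1\mid T]=\sigma(T)$ | $2\log2$ |
| Noiseless | $Y=\mathbf 1\{T\ge0\}$ | $2\log 2$ |
| Log-concave link, e.g. probit | $\mathbb P[Y=1\mid T]=F(T)$, with $F$ the distribution function of a log-concave density | $4$ |
| Softmax, $\phi(x)\in\mathbb R^{d\times K}$ | $\mathbb P[Y=k\mid T]=e^{T_k}/\sum_l e^{T_l}$ | $C\log^2(2K)$ |

By [1, Lemma 2], $\mathrm{MER}_{\log}(n)=I(W;Y|X,Z^n)$.

**Theorem 1.** *In each of these models, for every $N\ge 1$ and all fixed observations $x_1,\dots,x_N$,*
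$$\sum_{i=1}^N I(W;Y_i|Y_{-i})\le\kappa d. \tag{1}$$
*Consequently, for every distribution of $X$ and every $n\ge0$,*
$$\mathrm{MER}_{\log}(n)\le\frac{\kappa d}{n+1}. \tag{2}$$

The proof is completed in Section 3.5.

### 2.2 Degrees of freedom of a label

**Definition 1.** Let $T$ be an integrable random vector. Let $Y$ take finitely many values, with $\mathbb P[Y=y|T=t]=p_y(t)$ for positive smooth functions $p_y$ having bounded gradients. Define
$$\mathrm{df}(T;Y):=\sum_y\mathbf E[T|Y=y]^\top\,\mathbf E[\nabla p_y(T)].$$

Since $\sum_y\nabla p_y=0$, the chain rule gives $\mathrm{df}(W;Y)=\mathrm{df}(T;Y)$ whenever the label depends on $W$ through an affine function $T$. For a binary label with link $F$ and $f=F'$,
$$\mathrm{df}(T;Y)=\mathbf E[f(T)]\,\Delta,\qquad \Delta:=\mathbf E[T|Y=1]-\mathbf E[T|Y=0]=\frac{\mathrm{cov}(T,Y)}{q(1-q)}, \tag{3}$$
where $q=\mathbb P[Y=1]$. We write $\mathrm{df}(W;Y_i|Y_{-i})$ for the quantity computed under the posterior given $Y_{-i}$ and then averaged over $Y_{-i}$.

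**Lemma 1.** *Let $W$ have density $e^{-V}$ on $\mathbb R^d$, with $V$ convex and $\nabla V$ Lipschitz. Let $Y_1,\dots,Y_N$ be conditionally independent labels as in Definition 1, and let $\widehat W=\mathbf E[W|Y^N]$. Then*
$$\sum_{i=1}^N\mathrm{df}(W;Y_i|Y_{-i})=\mathbf E\big[\widehat W^\top\nabla V(W)\big]\le d. \tag{4}$$

*Proof.* Let $p_i(y_i|w)$ be the likelihood of the $i$th label, and let $p(y^N|w)$ be the product of these likelihoods. The left side of (4) equals
$$
\begin{aligned}
\sum_{y^N}\widehat w(y^N)^\top\sum_i\int\nabla p_i(y_i|w)\prod_{l\ne i}p_l(y_l|w)\,e^{-V(w)}\,dw
&=\sum_{y^N}\widehat w(y^N)^\top\!\int\nabla p(y^N|w)\,e^{-V(w)}\,dw\\
&=\mathbf E\big[\widehat W^\top\nabla V(W)\big].
\end{aligned}
$$
The last step is integration by parts, which is valid because $e^{-V}$ has exponential tails and $\nabla V$ grows at most linearly. In the same way, $\mathbf E[W^\top\nabla V(W)]=d$. Finally, convexity and Jensen's inequality give
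$$\mathbf E\big[(\widehat W-W)^\top\nabla V(W)\big]\le\mathbf EV(\widehat W)-\mathbf EV(W)\le0.\qquad\square$$

## 3 Upper bounds via degrees of freedom

In all four models the likelihood is log-concave in $w$, so every posterior is log-concave. In view of Lemma 1, our task is to prove $I(T;Y)\le\kappa\,\mathrm{df}(T;Y)$ for one label and a log-concave $T$. Throughout, $\mu$ is the law of $T$, and $\mu_y$ is its law given $Y=y$.

### 3.1 Thresholds

**Lemma 2.** *Let $U$ have a positive log-concave density $g$ on $\mathbb R$. Fix $t\in\mathbb R$, and put $u=\mathbb P[U\le t]$ and $\Delta_0=\mathbf E[U|U>t]-\mathbf E[U|U\le t]$. Then*
$$g(t)\Delta_0\ \ge\ \frac{u(1-u)}{1-2u}\log\frac{1-u}{u}\ \ge\ \max\Big\{\frac{h_2(u)}{2\log2},\ 2u(1-u)\Big\}, \tag{5}$$
*where the middle term is $1/2$ at $u=1/2$.*

*Proof.* Let $G$ be the distribution function of $U$. The function $J=g\circ G^{-1}$ is concave, since its derivative is $(\log g)'\circ G^{-1}$. Hence $J(v)\le g(t)(1+a(v-u))$ for some $a$, and this line is nonnegative on $[0,1]$. Put $\alpha=1-au$, $\beta=1+a(1-u)$ and $\psi(x)=x\log x-x+1$. For $a\ne0$,
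$$
\begin{aligned}
g(t)\Delta_0&=g(t)\int_0^1\min\Big\{\frac vu,\frac{1-v}{1-u}\Big\}\frac{dv}{J(v)}\\
&\ge\frac{\psi(\alpha)}{a^2u}+\frac{\psi(\beta)}{a^2(1-u)}
=u(1-u)\frac{\mathrm{kl}(u\beta\|u)}{(u\beta-u)^2}.
\end{aligned}
$$
The inequality uses $\psi(x)=(x-1)^2\int_0^1\frac{1-s}{1+s(x-1)}\,ds$, and the last equality uses $(1-u)\alpha+u\beta=1$. Now (F5) gives the first inequality in (5). The case $a=0$ follows by continuity of the integral in $a$.

With $s=1-2u$, the middle term of (5) is $\frac12(1-s^2)\,\mathrm{artanh}(s)/s$, which is at least $2u(1-u)$. Moreover,
$$(\log2)(1-s^2)\frac{\mathrm{artanh}\,s}{s}-h_2(u)=\sum_{k\ge1}c_ks^{2k},\qquad c_k=\frac1{2k-1}\Big(\frac1{2k}-\frac{2\log2}{2k+1}\Big).$$
Here $c_k<0$ for $k\ge2$, and letting $s\to1$ shows that $\sum_kc_k=0$. The series is therefore at least $s^2\sum_kc_k=0$. $\square$

### 3.2 Logistic link

**Proposition 1.** *If $T$ is log-concave and the link is logistic, then $I(T;Y)\le(2\log2)\,\mathrm{df}(T;Y)$.*

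*Proof.* Put $\kappa=2\log2$ and $a=\mathbf E[\sigma'(T)]/(q(1-q))$, so that $\mathrm{df}(T;Y)=a\,\mathrm{cov}(T,Y)$.

Write $Y=\mathbf 1\{T+\xi>0\}$, with $\xi$ an independent standard logistic variable. We have $\mathbf E[\xi\mathbf 1\{\xi>-t\}]=h_2(\sigma(t))$, because both sides have derivative $-t\sigma'(t)$ and vanish at $-\infty$. Thus $\mathrm{cov}(\xi,Y)=H(Y|T)$.

The variable $T+\xi$ has a positive log-concave density, equal to $\mathbf E\sigma'(T)$ at zero. Lemma 2 therefore gives
$$H(Y)\le\kappa a\big(\mathrm{cov}(T,Y)+H(Y|T)\big).$$
If $\kappa a\le1$, subtracting $H(Y|T)$ proves the claim.

If $\kappa a>1$, let $T'$ be an independent copy of $T$. Convexity of the KL divergence, used as in [1, Theorem 10], gives
$$I(T;Y)\le\mathbf E\,\mathrm{kl}(\sigma(T)\|\sigma(T'))=\tfrac12\mathbf E\big[(\sigma(T)-\sigma(T'))(T-T')\big]=\mathrm{cov}(T,Y).$$
The right side is at most $\kappa a\,\mathrm{cov}(T,Y)$. $\square$

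### 3.3 General log-concave links

**Proposition 2.** *Let $T$ have a positive log-concave density $g$ on $\mathbb R$, and let the link $F$ have a positive smooth log-concave density $f$. Then $I(T;Y)\le4\,\mathrm{df}(T;Y)$.*

*Proof.* Write $I=I(T;Y)$ and $S=\mathrm{df}(T;Y)$. By exchanging the labels and negating $T$, we may assume $q\le1/2$. Let $F(t_0)=q$, and put
$$\theta=d_{\rm TV}(\mu_0,\mu_1)=\frac{\mathbf E(F(T)-q)_+}{q(1-q)}=1-\mathbf E\min\Big\{\frac{F(T)}q,\frac{1-F(T)}{1-q}\Big\}.$$
We prove three estimates.

First, log-concavity of $F$ and $1-F$ implies
$$f(t)\ge f(t_0)\min\Big\{\frac{F(t)}q,\frac{1-F(t)}{1-q}\Big\}, \tag{6}$$
so $\mathbf Ef(T)\ge(1-\theta)f(t_0)$. For $t\ge t_0$ and $p=F(t)$,
$$\mathrm{kl}(p\|q)\le\frac{p-q}{1-q}\log\frac pq\le\frac{f(t_0)(t-t_0)(p-q)}{q(1-q)}.$$
The slack in the first inequality is $\frac{1-p}{1-q}\mathrm{kl}(q\|p)$, and the second is the tangent bound for $\log F$. The outer inequality also holds for $t<t_0$, by the same argument with $1-F$. Taking expectations gives $I\le f(t_0)\Delta$, and hence
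$$(1-\theta)I\le S. \tag{7}$$

Second, let $G$ be the distribution function of $T$, and let $u$ and $\Delta_0$ be as in Lemma 2 for $T$ and $t_0$. Let $\xi\sim F$ be independent of $T$. The analogue of (6) for $g$ gives
$$\mathbf Ef(T)=\mathbf Eg(\xi)\ge g(t_0)\Big(\frac{\mathbb P[T\le\xi\le t_0]}u+\frac{\mathbb P[t_0<\xi<T]}{1-u}\Big)=\frac{g(t_0)\,\theta q(1-q)}{u(1-u)}.$$
On each side of $t_0$, the variables $T$ and $F(T)$ have nonnegative conditional covariance. Therefore $\mathbf E[(T-t_0)(F(T)-q)]\ge\theta q(1-q)\Delta_0$, that is, $\Delta\ge\theta\Delta_0$. By Lemma 2,
$$S\ge2\theta^2q(1-q). \tag{8}$$

Third, the function $s\mapsto\mathbf EF(T+s)$ is log-concave, being the distribution function of $\xi-T$. Let $m_1=\mathbf E[T|Y=1]$, and take $s=m_1-\mathbf ET=(1-q)\Delta$. By (F2) and the tangent bound at zero,
$$F(m_1)/e\le\mathbf EF(T+s)\le q\,e^{(1-q)S/q}.$$
Jensen's inequality now gives $D_{\rm KL}(\mu_1\|\mu)\le\log(F(m_1)/q)\le1+(1-q)S/q$. Also, $D_{\rm KL}(\mu_0\|\mu)\le-\log(1-q)\le2q\log2$. Hence
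$$I\le(1-q)S+q+(2\log2)\,q(1-q). \tag{9}$$

If $\theta\le3/4$, then (7) proves the claim. Otherwise (8) gives $q(1-q)\le S$, and (9) gives
$$I\le\Big(1-q+\frac1{1-q}+2\log2\Big)S\le4S.\qquad\square$$

### 3.4 Softmax models

With more than two labels the problem is no longer one-dimensional. Merging labels does not reduce it to the binary case, because it destroys log-concavity of the likelihood. We show instead that a label value with few degrees of freedom barely changes the posterior, and we treat the remaining values together.

**Proposition 3.** *If $T\in\mathbb R^K$ is log-concave and $Y$ follows the softmax model, then $I(T;Y)\le C\log^2(2K)\,\mathrm{df}(T;Y)$.*

*Proof.* Subtracting $T_1$ from every coordinate changes neither side, so assume $T_1=0$. All sets below lie in the affine hull of the support of $T$. Put $R=\log(2K)$ and $S=\mathrm{df}(T;Y)$. Write $p_k=p_k(T)$ for the softmax probabilities, $P_k=\mathbf Ep_k$, and $\mathbf E_j$ for expectation under the log-concave law $\mu_j$. Define
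$$x_{jk}(t)=t_k-t_j-\mathbf E_j[T_k-T_j],\qquad s_{jk}^2=\mathbf E_jx_{jk}^2,\qquad Q_{jk}=\mathbf E_jp_k,\qquad\Delta_{jk}=\mathbf E_kx_{jk}.$$
The matrix $P_jQ_{jk}=\mathbf E[p_jp_k]$ is symmetric. Since $\log(d\mu_k/d\mu_j)$ equals $x_{jk}$ plus a constant,
$$\Delta_{jk}=D_{\rm KL}(\mu_j\|\mu_k)+D_{\rm KL}(\mu_k\|\mu_j).$$
Lemma A.1 then gives
$$\min\{s_{jk},s_{jk}^2\}\le C\Delta_{jk}. \tag{10}$$

*Step 1: two expressions for $S$.* Let $e_1,\dots,e_K$ be the coordinate vectors. From $\nabla p_j=\sum_kp_jp_k(e_j-e_k)$ we obtain $S=\frac12\sum_{j,k}P_jQ_{jk}\Delta_{jk}$. For any set $A$ of labels, antisymmetry of $p_jp_k(T_k-T_j)$ gives
$$\sum_{j,k\in A}\mathbf E[p_jp_kx_{jk}]=\frac12\sum_{j,k\in A}P_jQ_{jk}\Delta_{jk}\ge0. \tag{11}$$
In particular, $S=\sum_jP_jS_j$, where $S_j=\sum_k\mathbf E_j[p_kx_{jk}]$.

Let $p,p'$ be the softmax vectors of two independent draws from $\mu_j$, and put $\eta_{jk}^2=\mathbf E(\sqrt{p_k}-\sqrt{p'_k})^2$. Then
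$$S_j=\frac12\sum_k\mathbf E\Big[(p_k-p_k')\log\frac{p_k}{p_k'}\Big]\ge2\sum_k\eta_{jk}^2.$$
Set $\gamma_j=S_j+\sum_kQ_{jk}\Delta_{jk}$, so that $\sum_jP_j\gamma_j=3S$.

The quantity $\mathbf E_j|p_k-Q_{jk}|$ is at most $2Q_{jk}$. By the Cauchy–Schwarz inequality it is also at most $2\sqrt{Q_{jk}}\,\eta_{jk}$. Use the first bound when $s_{jk}>1$ and the second when $s_{jk}\le 1$. Together with (10), this gives
$$\sum_ks_{jk}\,\mathbf E_j|p_k-Q_{jk}|\le C\gamma_j,\qquad \bar s_j:=\sum_kQ_{jk}s_{jk}\le C(\gamma_j+\sqrt{\gamma_j}). \tag{12}$$

*Step 2: there is a universal $c_0>0$ such that $\gamma_j\le c_0/R$ implies $d_{\rm TV}(\mu_j,\mu)\le1/8$.* Consider the sets
$$L_u=\Big\{t:\ |x_{jk}(t)|\le uRs_{jk}\ \text{for all }k,\quad\Big|\sum_kQ_{jk}x_{jk}(t)\Big|\le u\bar s_j\Big\}.$$
They are the dilates of a bounded convex set symmetric about $\mathbf E_jT$. By (F2) and a union bound, $\mu_j(L_7)\ge0.99$.

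Let $L=L_{21}$. For $t,z\in L$,
$$\big|\nabla\log p_j(t)^\top(t-z)\big|=\Big|\sum_kp_k(t)\big(x_{jk}(t)-x_{jk}(z)\big)\Big|\le42\Big(\bar s_j+R\sum_ks_{jk}|p_k(t)-Q_{jk}|\Big).$$
Apply Lemma A.2 to the measure $\mu(\cdot|L)$, the function $p_j$ and the set $L$. With (12), this yields
$$D_{\rm KL}\big(\mu_j(\cdot|L)\,\|\,\mu(\cdot|L)\big)\le C(\sqrt{\gamma_j}+R\gamma_j).$$
For small enough $c_0$, Pinsker's inequality places these two conditional laws within $0.01$ in total variation. In particular, $\mu(L_7|L)\ge0.98$.

We claim that $\mu(L)\ge0.9$. The function $u\mapsto\mu(L_u)$ tends to 1 and is log-concave, hence continuous on $(7,\infty)$. If the claim failed, some $u>21$ would satisfy $\mu(L|L_u)=0.9$, and then $\mu(L_7|L_u)\ge0.88$. Applying (F3) to $\mu(\cdot|L_u)$ would give $0.1\le0.12^2/0.88$, which is false. Therefore
$$d_{\rm TV}(\mu_j,\mu)\le0.01+0.01+0.1\le1/8.$$

*Step 3: splitting the information.* Let $A=\{j:\gamma_j\le c_0/R\}$, $U=\mathbf 1\{Y\notin A\}$ and $\varepsilon=\mathbb P[U=1]$. By Markov's inequality,
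$$\varepsilon\le3RS/c_0. \tag{13}$$
If $\varepsilon\ge1/2$, then $I(T;Y)\le\log K\le2\varepsilon R$, and we are done. Otherwise,
$$
\begin{aligned}
I(T;Y)&\le I(T;U)+\varepsilon\log K+\frac1{1-\varepsilon}\sum_{j,k\in A}P_jP_kD_{\rm KL}(\mu_j\|\mu_k)\\
&\le I(T;U)+\varepsilon R+4S.
\end{aligned}\tag{14}
$$
The first line follows from the chain rule and convexity of the KL divergence. For the second, put $r_j=d\mu_j/d\mu$. By Step 2, all $j,k\in A$ satisfy
$$P_jQ_{jk}=P_jP_k\,\mathbf E[r_jr_k]\ge P_jP_k\big(\mathbf E\min\{r_j,r_k\}\big)^2\ge\tfrac9{16}P_jP_k.$$

*Step 4: bounding $I(T;U)$.* We may assume $\varepsilon>0$. With $g=\sum_{k\notin A}p_k$,
$$I(T;U)=\mathrm{Ent}(g)+\mathrm{Ent}(1-g)\le\mathrm{Ent}(g)+\varepsilon.$$
Let $\tau_{jk}$ be the standard deviation of $x_{jk}$ under $\mu$. Let $L'$ be the set on which $|x_{jk}-\mathbf Ex_{jk}|\le7R\tau_{jk}$ for all $j,k$. By (F2), $\mu(L')\ge1/2$.

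For $j\in A$, Chebyshev's inequality and Step 2 give $\mu(|x_{jk}|\le2s_{jk})\ge5/8$. The density bound in (F2) implies $\tau_{jk}\le7s_{jk}$. Since a mean lies within one standard deviation of a median, $|\mathbf Ex_{jk}|\le9s_{jk}$. Thus $|x_{jk}|\le CRs_{jk}$ on $L'$ for $j\in A$.

We have $\nabla g=\sum_{j\in A,\,k\notin A}p_jp_k(e_k-e_j)$, so Lemma A.2 gives
$$\mathrm{Ent}(g)\le\varepsilon\log2+\sum_{j\in A,\,k\notin A}\mathbf E[p_jp_kx_{jk}]+CR\sum_{j\in A,\,k\notin A}P_jQ_{jk}s_{jk}.$$
By (11), the first sum is at most $\sum_{j\in A}P_jS_j\le S$. The second is at most $C(\varepsilon+S)$, because $s_{jk}\le C(1+\Delta_{jk})$ and the weights $P_jQ_{jk}$ in it total at most $\varepsilon$. Combining these estimates with (14) and (13),
$$I(T;Y)\le CR(\varepsilon+S)\le CR^2S.\qquad\square$$

### 3.5 Proof of Theorem 1

Fix the observations. First suppose that the prior satisfies the hypotheses of Lemma 1, and that the model is logistic, softmax, or has a link as in Proposition 2. Given $Y_{-i}$, the variable $\phi(x_i)^\top W+b(x_i)$ is log-concave by (F1). In the binary case it either has a positive density or is constant, and in the latter case both its information and its degrees of freedom vanish. Propositions 1–3 give
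$$I(W;Y_i|Y_{-i})\le\kappa\,\mathrm{df}(W;Y_i|Y_{-i}), \tag{15}$$
and Lemma 1 gives (1).

For the general case, write
$$I(W;Y_i|Y_{-i})=H(Y^N)-H(Y_{-i})-H(Y_i|W).$$
The labels take finitely many values, so this expression is continuous under almost sure convergence of the probabilities $p_i(y|W)$. We use three approximations in turn.

1. Add independent $\mathcal N(0,\delta\mathbf I_d)$ noise to $W$. The resulting prior has $0\preceq\nabla^2V\preceq\delta^{-1}\mathbf I_d$. Letting $\delta\to0$ covers every log-concave prior.
2. Convolve the density of the link with a Gaussian of vanishing variance. This covers every log-concave link.
3. Use $\sigma(\beta t+\sqrt\beta)\to\mathbf 1\{t\ge0\}$ as $\beta\to\infty$. This covers the noiseless model with the logistic constant.

Finally, average (1) over $N=n+1$ i.i.d. observations. By exchangeability, each term becomes $\mathrm{MER}_{\log}(n)$, which proves (2). $\square$

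## 4 Two-sided bounds via parameter estimation error

For the prior $\mathcal N(0,\sigma_W^2\mathbf I_d)$, define
$$d_{\rm eff}(n):=d-\frac{R_2(W|Z^n)}{\sigma_W^2}=\frac{\mathbf E\|\mathbf E[W|Z^n]\|^2}{\sigma_W^2}.$$

**Theorem 2.** *Under this prior, in each of the four models,*
$$\mathrm{MER}_{\log}(n)\le\kappa\,\frac{d_{\rm eff}(n+1)}{n+1}. \tag{16}$$
*In the logistic model, if $\sigma_W\|\phi(x)\|\le B$ for all $x$, then also*
$$\mathrm{MER}_{\log}(n)\ge\frac c{1+B}\cdot\frac{d_{\rm eff}(n+1)}{n+1}. \tag{17}$$

*Proof.* Here $\nabla V(w)=w/\sigma_W^2$, so the middle term of (4) is $\mathbf E\|\widehat W\|^2/\sigma_W^2$. Its average over $N=n+1$ observations is $d_{\rm eff}(n+1)$. Thus (15) gives (16) for smooth links and for softmax models. The remaining links follow as in Section 3.5. Indeed,
$$\mathbf E\|\widehat W\|^2=\sum_{y^N}\frac{\|\mathbf E[Wp(y^N|W)]\|^2}{\mathbf E\,p(y^N|W)}$$
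converges along those approximations, since a term whose denominator tends to zero is at most $\mathbf E[\|W\|^2p(y^N|W)]\to0$.

Because (4) contains an identity, (17) follows once we prove $I(T;Y)\ge c\,\mathrm{df}(T;Y)/(1+B)$ under every posterior. By (F4), the variance $v$ of $T$ under a posterior is at most $B^2$.

For the logistic link, $\log(d\mu_1/d\mu_0)$ equals $T$ plus a constant, so $\Delta$ is the symmetrized KL divergence between $\mu_0$ and $\mu_1$. Lemma A.1 and the law of total variance give $v\le C(\Delta+\Delta^2)$. Hence $\Delta\ge cv/(1+B)$.

Apply the Donsker–Varadhan inequality to each $D_{\rm KL}(\mu_y\|\mu)$, with test function $\lambda(y-q)(t-\mathbf ET)$. By (F2), whenever $0\le\lambda\sqrt v\le1/2$,
$$I(T;Y)\ge q(1-q)\big(\lambda\Delta-C\lambda^2v\big).$$
Choose $\lambda$ to be a small constant times $1/(1+B)$. Then $I(T;Y)\ge\lambda q(1-q)\Delta/2$. This is at least $\lambda\,\mathrm{df}(T;Y)/2$, because $\mathbf E\sigma'(T)\le q(1-q)$. $\square$

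## 5 Extensions

### 5.1 Multiple model families

As in [1, Section 5.1], let $M$ be a model index taking finitely many values. Given $M=m$, let the model be as in Theorem 1, with dimension $d_m$ and constant at most $\kappa$. The observations are independent of $(M,W)$.

**Corollary 1.** *In this setting,*
$$\mathrm{MER}_{\log}(n)\le\frac{2\big(\kappa\,\mathbf E[d_M]+H(M)\big)}{n+1}.$$

*Proof.* At data size $k$, the MER is $I(M;Y|X,Z^k)+I(W;Y|X,Z^k,M)$. By the chain rule, the first terms sum over $k$ to at most $H(M)$. By Theorem 1, the second term is at most $\kappa\mathbf E[d_M]/(k+1)$. The MER is nonincreasing in $k$, so averaging over $\lceil n/2\rceil\le k\le n$ proves the claim. $\square$

For example, logistic regression with a random support of size $s$ and log-concave coefficients on that support has MER at most $Cs\log(ed/s)/(n+1)$, for arbitrary features.

### 5.2 Gaussian process classification

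Let $\mathbb P[Y=1|G,X]=\sigma(G(X))$. Here $G$ is a centered Gaussian process, independent of the observations, with kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle_{\ell^2}$. Assume $\mathbf Ek(X,X)<\infty$, and let $\lambda_j$ be the eigenvalues of $\Sigma=\mathbf E[\phi(X)\phi(X)^\top]$.

**Corollary 2.** *For every $n\ge0$,*
$$\mathrm{MER}_{\log}(n)\le2\log2\sum_j\frac{\lambda_j}{4+(n+1)\lambda_j}.$$
*If $k(x,x)\le B^2$ for all $x$, then the MER is also at least $c(1+B)^{-5}$ times the same sum.*

*Proof.* Truncate the expansion of $G$ in an eigenbasis of $\Sigma$. The MER converges under this truncation by bounded convergence, as in Section 3.5. We may therefore assume $G(x)=\phi(x)^\top W$, with $W\sim\mathcal N(0,\mathbf I_d)$ and $\Sigma$ diagonal. Put $N=n+1$.

Since $\sigma'\le1/4$, the van Trees inequality [19] shows that the mean square error for $W_j$ is at least $1/(1+N\lambda_j/4)$. Hence $d_{\rm eff}(N)\le\sum_jN\lambda_j/(4+N\lambda_j)$, and (16) gives the upper bound.

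For the lower bound, put
$$H=\sum_{i\le N}\sigma'(G(X_i))\,\phi(X_i)\phi(X_i)^\top,\qquad D=(\mathbf I+N\Sigma)^{-1/2},\qquad\nu=\sum_j\frac{N\lambda_j}{1+N\lambda_j},$$
and let $\widetilde H=DHD$. Then
$$d_{\rm eff}(N)\ge\mathbf E\,\mathrm{tr}\big[H(\mathbf I+H)^{-1}\big]\ge\mathbf E\,\mathrm{tr}\big[\widetilde H(\mathbf I+\widetilde H)^{-1}\big]\ge\frac{(\mathbf E\,\mathrm{tr}\widetilde H)^2}{\mathbf E\,\mathrm{tr}\widetilde H+\mathbf E\,\mathrm{tr}\widetilde H^2}.$$
The first step is (F4). The second holds because the ordered eigenvalues of $\widetilde H$ are at most those of $H$. The third is the Cauchy–Schwarz inequality.

Since $\mathbf E\sigma'(G(x))\ge c/(1+B)$, we have $c\nu/(1+B)\le\mathbf E\,\mathrm{tr}\widetilde H\le\nu$. Separating diagonal and off-diagonal terms gives
$$\mathbf E\,\mathrm{tr}\widetilde H^2\le\sum_{i,l}\mathbf E\big(\phi(X_i)^\top D^2\phi(X_l)\big)^2\le(B^2+1)\nu.$$
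Thus $d_{\rm eff}(N)\ge c\nu/(1+B)^4$, and (17) completes the proof. $\square$

## 6 Discussion

### 6.1 Tightness of the results

In the first three examples, $W$ is uniform on $[0,1]^d$.

**Fixed observations.** Take the labels $\mathbf 1\{W_j\ge l/m\}$, for $j\le d$ and $1\le l<m$. Given the others, each label is a fair bit with probability $2/m$ and is determined otherwise. The left side of (1) is $2d(1-1/m)\log2$. Hence $2\log2$ is optimal in (1) for the noiseless model and, by scaling the features, for the logistic model.

**Random observations.** Let $X=(J,U)$ be uniform on $\{1,\dots,d\}\times[0,1]$, and let $Y=\mathbf 1\{W_J\ge U\}$. Given $m$ training thresholds in coordinate $J$, the cell containing $W_J$ has mean length $2/(m+2)$. A threshold falling in that cell has mean entropy $\int_0^1h_2=1/2$. By Jensen's inequality, $\mathrm{MER}_{\log}(n)\ge d/(n+2d)$. The best constant in (2) for these two models therefore lies between $1$ and $2\log2$. We have not determined it.

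**Number of labels.** Suppose $d\le n+1$. For each $j\le d$, let $X=j$ with probability $1/(n+1)$, and in that case let $Y=\lceil KW_j\rceil$. Other observations are uninformative. This model is a limit of softmax models with logits $\beta(kKw_j-k(k-1)/2)$, and its MER is at least $d\log K/(e(n+1))$. One factor $\log K$ is thus necessary. We do not know whether the second is.

**Log-concavity.** Let $W$ be uniform on the unit circle. Let $X$ be an arc and $Y=\mathbf 1\{W\in X\}$, which is a noiseless model with $d=2$. We repeat the familiar configuration of singleton classifiers at many scales.

Take nested partitions of the circle into $m_k$ equal arcs, with $m_0=1$. With probability $\varepsilon_k$, the observation is a uniformly chosen arc of level $k\ge1$. The remaining probability goes to level 0. Start with $\varepsilon_1=1/2$. Recursively, choose $m_k$ so large that $r_k=m_k/m_{k-1}$ and $n_k=m_k/\varepsilon_k$ satisfy $r_k\ge16\sqrt{n_k}$, and then put $\varepsilon_{k+1}=1/(4n_k)$.

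At $n=n_k$, the event $E$ that no training arc has level above $k$ has probability at least $1/2$. Reveal the arc of level $k-1$ containing $W$, which can only decrease the MER. Let $N$ be the number of its $r_k$ subarcs that are absent from the training data. Then $\mathbf E[N|E]\ge r_k(1-2/n)^n\ge r_k/16$.

Given the training arcs and the revealed arc, $W$ lies in an absent subarc with probability $N/r_k$. On $E$, it is then uniform over these subarcs given the labels as well. Each of them is the fresh observation with probability $1/n$, and its label has entropy $h_2(1/N)\ge(\log N)/N$. Jensen's inequality gives
$$\mathrm{MER}_{\log}(n_k)\ge\frac{\mathbf E[N\log N|E]}{2r_kn_k}\ge\frac{\log n_k}{64\,n_k}.$$
With the same features and $W$ uniform on the *disc*, Theorem 1 gives $4\log2/(n+1)$. The example also shows that the existence of limits, assumed in the proof of [1, Theorem 5], cannot be dropped from its log-loss conclusion.

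### 6.2 Bayesian and frequentist excess risk

A Bayes risk is a lower bound on the minimax risk. By the last example, no predictor has excess log loss $O(d/n)$ uniformly over halfspaces and feature distributions. Theorem 1 therefore cannot be obtained by averaging a frequentist bound that is uniform in $w$. Difficult parameter values exist, but a log-concave prior cannot give them much weight. Specifically, for every $n$ and $t>0$, Markov's inequality shows that the Bayes predictor has excess log loss at most $t\kappa d/(n+1)$ outside a set of parameters of prior probability at most $1/t$.

## Appendix A: Miscellaneous lemmas

### A.1 Standard facts

**(F1)** [20] Log-concavity of a law is preserved by affine maps, independent sums, and reweighting by a log-concave function. On the line, its distribution and survival functions are log-concave. A log-concave $\mu$ satisfies the Prékopa–Leindler inequality: if nonnegative measurable functions obey $h((1-\delta)u+\delta z)\ge f_0(u)^{1-\delta}f_1(z)^\delta$ for all $u,z$, then $\int h\,d\mu\ge(\int f_0\,d\mu)^{1-\delta}(\int f_1\,d\mu)^\delta$.

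**(F2)** [21, Section 5] A real log-concave $U$ with standard deviation $s>0$ has density at most $1/s$. It satisfies $\mathbb P[U\ge\mathbf EU]\ge1/e$ and $\mathbb P[|U-\mathbf EU|>us]\le e^{1-u}$. The tail bound implies $\log\mathbf Ee^{\lambda(U-\mathbf EU)}\le C\lambda^2s^2$ for $|\lambda|s\le1/2$.

**(F3)** (Borell's lemma [22]) Let $\mu$ be log-concave, and let $L$ be convex and symmetric about a point, with $\mu(L)=\theta>1/2$. The complement of the threefold dilate of $L$ about that point has measure at most $(1-\theta)^2/\theta$.

**(F4)** (Brascamp–Lieb inequality [20]) If $W$ has density $e^{-V}$ with $\nabla^2V\succ0$, then $\mathrm{cov}(W)\preceq\mathbf E[(\nabla^2V(W))^{-1}]$.

**(F5)** [17] For $p\in[0,1]$ and $u\in(0,1)$, we have $\mathrm{kl}(p\|u)\ge\frac{(p-u)^2}{1-2u}\log\frac{1-u}u$, with the right side read as $2(p-u)^2$ at $u=1/2$.

### A.2 Spread of a log-likelihood ratio

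**Lemma A.1.** *Let $P,Q$ be equivalent probability measures. If $\Lambda=\log(dQ/dP)$ is log-concave under $P$ with standard deviation $s$, then $\min\{s,s^2\}\le CD_{\rm KL}(P\|Q)$.*

*Proof.* Assume $s>0$. By (F2), $P[|\Lambda|\ge s/4]\ge1/2$. Hence
$$D_{\rm KL}(P\|Q)=\mathbf E_P[e^\Lambda-1-\Lambda]\ge\tfrac12\big(e^{-s/4}-1+s/4\big)\ge c\min\{s,s^2\}.\qquad\square$$

### A.3 An entropy inequality

**Lemma A.2.** *Let $T$ have a log-concave law $\mu$, and let $L$ be a bounded measurable set with $\mu(L)>0$. Let $g$ be positive, bounded and smooth, with bounded first and second derivatives. Then*
$$\mathrm{Ent}(g(T))\le\mathbf E[g(T)]\log\frac1{\mu(L)}+\mathbf E\sup_{z\in L}\nabla g(T)^\top(T-z).$$

*Proof.* Apply the Prékopa–Leindler inequality with $f_0=g^{1/(1-\delta)}$ and $f_1=\mathbf 1_L$. For $0\le\delta<1$, this gives
$$\mathbf E\sup_{z\in L}g\Big(T+\frac\delta{1-\delta}(T-z)\Big)\ge\big(\mathbf Eg(T)^{1/(1-\delta)}\big)^{1-\delta}\mu(L)^\delta.$$
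The two sides agree at $\delta=0$. The set $L$ is bounded and $T$ has a finite second moment, so Taylor's formula shows that the left side has right derivative $\mathbf E\sup_{z\in L}\nabla g(T)^\top(T-z)$ there. The right side has derivative $\mathrm{Ent}(g(T))+\mathbf E[g(T)]\log\mu(L)$. Comparing the two derivatives proves the claim. $\square$
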